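# A Short Proof of a Corrected Convergence Rate for Risk-aware Q-Learning

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study the risk-aware Q-learning algorithm of Huang and Haskell for finite discounted Markov decision processes with minimax risk measures. Their convergence rate theorem is false as printed, as we show by counterexample. After repairing the indexing of the algorithm, we prove the same bound under explicit conditions on the step-size constants and the number of inner iterations. The proof adds the squared error of a saddle variable to the error of the Q-value, and keeps the sum below a deterministic barrier by a single induction. It does not require the saddle variables to converge.**

## I. Introduction

Risk-aware Markov decision processes (MDPs) replace the expectation in the Bellman equation by a risk measure [2]. For unknown transition laws, Huang and Haskell [1] proposed *risk-aware Q-learning* (RaQL), which combines Q-learning [3] with stochastic gradient descent and ascent. Jiang and Powell [4] study a related finite-horizon method.

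RaQL has $N$ outer iterations, each with $T$ inner iterations. At iteration $(n,t)$, the Q-value has step size $\lambda_t/n^k$ and the saddle variables have step size $\theta_t/n^k$, where $k\in(1/2,1)$. Theorem 1 of [1] asserts that the Euclidean error is at most $\tilde\varepsilon$ with probability $1-\delta$ once

$$
N=\Omega\left(\left(\frac{V_{\max}^2\ln\big(V_{\max}|\mathcal S||\mathcal A|L/(\delta\beta(T)\tilde\varepsilon)\big)}{\beta(T)\,\tilde\varepsilon^2(1-\varepsilon)^{1+3k}}\right)^{1/k}+\left(\frac{\ln(V_{\max}/\tilde\varepsilon)}{(1-\varepsilon)\beta(T)}\right)^{1/(1-k)}\right).\tag{1}
$$

Here $\varepsilon$ is the exploration probability, and $L$ is left undefined in the statement. The quantity $\beta(T)$ must be positive and is smaller than $(1-\gamma L_\Phi)/2$, where $\gamma$ is the discount factor and $L_\Phi$ is a Lipschitz constant of the loss.

This assertion cannot be proved as printed. The algorithm in [1] sets its output $Q_T^N$ to zero. Even with that slip repaired, (1) fails for arbitrary $\lambda_t$ and $\theta_t$, and the iterates need not converge (Section V). We therefore prove a corrected statement. Theorem 1 gives an explicit bound for every $T$ and all $\lambda_t\in(0,1]$, under a condition on the saddle step sizes. Corollary 1 recovers (1) itself for suitable $\lambda_t$, $\theta_t$ and $T$. We add no hypothesis on the MDP or the loss, and we drop the Lipschitz conditions that [1] imposes on subgradients.

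The argument in [1] follows the epoch method of Even-Dar and Mansour [5]. It uses two auxiliary processes and a separate estimate of the distance to the saddle point. The journal version [6] treats a different algorithm, with averaged saddle iterates, and also uses a stability modulus for saddle points. For ordinary Q-learning, proofs without epochs are given by Wainwright [7], Qu and Wierman [8], and Peng [9], who uses deterministic envelopes. The closest to ours is [8], where Lemma 14 replaces random products of step sizes by a maximum of partial sums.

Our proof has no epochs, covering times, randomly weighted noise filters or saddle-point stability estimates. Its ingredients are known. The projection inequality is the standard one for subgradient methods [10]. The idea that regret controls a running average of payoffs comes from learning in Markov games [11], [12], and we use it in a one-step form. The final induction uses Lindley's recursion [13] with a negative-drift bound in the spirit of Hajek [14]. Apart from elementary facts, the only result used without proof is the minimax theorem.

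## II. Preliminaries

### A. Risk measure

Let $\mathcal Z\subset\mathbb R^p$ and $\mathcal Y\subset\mathbb R^q$ be nonempty compact convex sets of Euclidean diameter at most $R>0$. Let $G:\mathcal Z\times\mathcal Y\times\mathbb R\to\mathbb R$ be continuous, convex in its first argument and concave in its second. The *minimax risk measure* of a random cost $W$ with finitely many values is

$$
\rho(W)=\min_{z\in\mathcal Z}\max_{y\in\mathcal Y}\mathbb E\,G(z,y,W).
$$

By the minimax theorem [15], a continuous convex–concave function on $\mathcal Z\times\mathcal Y$ has a saddle point. Thus there is $(z^*,y^*)$ such that

$$
\mathbb E\,G(z^*,y,W)\le\rho(W)\le\mathbb E\,G(z,y^*,W)\qquad\text{for all }z,y.\tag{2}
$$

### B. Risk-aware MDPs

The state space $\mathcal S$ and action space $\mathcal A$ are finite. Let $\mathbb K$ be the set of feasible pairs $i=(s,a)$, and let $d=|\mathbb K|$. The transition law is $P(\cdot\mid i)$, the cost is $c(i)\le C_{\max}$, and $\gamma\in(0,1)$. Put $V_{\max}=C_{\max}/(1-\gamma)>0$. The optimal Q-value solves

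$$
Q^*(i)=c(i)+\gamma\rho_{X\sim P(\cdot\mid i)}\big(v^*(X)\big),\qquad v^*(s)=\min_aQ^*(s,a).\tag{3}
$$

For each $i$, fix a saddle point $(z^*(i),y^*(i))$ for the risk in (3).

## III. The Risk-aware Q-learning Algorithm

Number the iterations by $j=(n-1)T+t$, where $n\ge1$ and $0\le t<T$, and put $J=NT$. Iteration $j$ observes a pair $i_j$ and a next state $X_j$. Conditionally on the history $\mathcal G_j$ generated by $i_0,X_0,\dots,i_{j-1},X_{j-1},i_j$, the state $X_j$ has law $P(\cdot\mid i_j)$.

*Assumption 1:*

(i) There is $\varepsilon>0$ with $\mathbb P(i_j=i\mid\mathcal G_{j-1})\ge\varepsilon$ for all $i$ and all $j\ge1$.

(ii) At every point, $G$ has a chosen subgradient $G_z$ and supergradient $G_y$, each of Euclidean norm at most $\kappa>0$.

(iii) $G$ is $L_\Phi$-Lipschitz in its third argument, and $\beta:=(1-\gamma L_\Phi)/2>0$.

These conditions follow from [1, Assumption 1] and $\beta(T)>0$. By (iii), the right side of (3) is a contraction in the maximum norm, so $Q^*$ exists and is unique.

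**Algorithm 1 (RaQL).** Choose tables $Q_0,z_0,y_0$, constants $\lambda_t\in(0,1]$, and deterministic step sizes $\eta_j>0$. Put $\alpha_j=\lambda_t/n^k$. For $j=0,\dots,J-1$, update the entries at $i=i_j$ as follows, leaving all others unchanged.

*Step 1.* Compute $x_j=\min_aQ_{j'}(X_j,a)$ and $\hat q_j=c(i)+\gamma G(z_j(i),y_j(i),x_j)$.

*Step 2.* With $G_z$ and $G_y$ evaluated at $(z_j(i),y_j(i),x_j)$, and $\Pi$ denoting Euclidean projection, set
$$
z_{j+1}(i)=\Pi_{\mathcal Z}\big(z_j(i)-\eta_jG_z\big),\qquad y_{j+1}(i)=\Pi_{\mathcal Y}\big(y_j(i)+\eta_jG_y\big).
$$

*Step 3.* Set $Q_{j+1}(i)=(1-\alpha_j)Q_j(i)+\alpha_j\hat q_j$.

Return $Q_T^N:=Q_J$.

In Step 1, $j'$ is any prescribed index with $\max\{0,j-T\}\le j'\le j$. This covers both the current table and the delayed table $Q_{t+1}^{n-1}$ used in [1]. Our indexing repair is to delete the instruction $Q_T^n=0$ and pass a single Q-table from each iteration to the next, as [1] does with $z$ and $y$.

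Write $\lambda=\max_t\lambda_t$, $\Lambda=\sum_t\lambda_t$ and $r_j=\alpha_j/\eta_j$. Fix a number

$$
V\ge\max\big\{V_{\max},\ \|Q_0\|_\infty+2\|Q^*\|_\infty+2\kappa R\big\}.
$$

**Theorem 1 (Convergence rate).** *Let Assumption 1 hold, and let $k\in(1/2,1)$, $\delta\in(0,1)$ and $0<\sigma\le V$. Suppose that*

$$
N^k\ge\frac{256\lambda V^2}{\beta^2\sigma^2}\ln\frac{3dN^2T^2}{\delta},\tag{4}
$$

$$
\min\{\varepsilon\Lambda N^{1-k},\,N\}\ge\frac8\beta\ln\frac{V}{\beta\sigma}.\tag{5}
$$

*Suppose also that $r_j$ is nonincreasing and*

$$
r_jR^2+\eta_j\kappa^2\le\beta\sigma/4\qquad\text{whenever }N/2<n\le N.\tag{6}
$$

*Then $\|Q_T^N-Q^*\|_\infty\le\sigma$ with probability at least $1-\delta$.*

*Given (4), both step-size conditions hold for either of the following rules:*

$$
\text{(a)}\quad\eta_j=\frac{\theta_t}{n^k}\ \text{ with }\ \theta_t=\frac{8R^2\lambda_t}{\beta\sigma};
\qquad\qquad
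\text{(b)}\quad\eta_j=\frac{R\lambda_t}{\kappa\sqrt\lambda\,n^{k/2}}.
$$

Rule (a) is the rule of [1] with its free constants specified. Rule (b) does not depend on the target accuracy.

*Proof.* Put $\zeta=\beta\sigma/8$, $\bar\alpha=2\lambda N^{-k}$ and $j_0=\lfloor N/2\rfloor T$. Then $\zeta\le V/16$, and $j_0\ge1$ by (5). The indices $j_0\le j<J$ are exactly those with $N/2<n\le N$. They satisfy $\lambda_tN^{-k}\le\alpha_j\le2\lambda_tN^{-k}\le\bar\alpha$.

**1) A one-step inequality.** Fix a pair $i$ and omit it from the notation. Let $I_j=\mathbf 1\{i_j=i\}$, and define

$$
\Delta(z,y,s)=c+\gamma G(z,y,v^*(s))-Q^*.
$$

Since $Q^*=c+\gamma\mathbb E\,G(z^*,y^*,v^*(X))$, Assumption 1 gives $|\Delta|\le2\kappa R+2\|v^*\|_\infty\le V$. With $e_j=\|Q_{j'}-Q^*\|_\infty$, it also gives

$$
\big|c+\gamma G(z,y,x_j)-Q^*-\Delta(z,y,X_j)\big|\le(1-2\beta)e_j.\tag{7}
$$

In particular, $|\hat q_j-Q^*(i_j)|\le(1-2\beta)e_j+V$. By Step 3 and induction,

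$$
\|Q_j-Q^*\|_\infty\le V/(2\beta)\qquad\text{for all }j.\tag{8}
$$

Now define

$$
U_j^+=Q_j-Q^*+\frac{\gamma r_j}{2}\|z_j-z^*\|_2^2,\qquad
U_j^-=Q^*-Q_j+\frac{\gamma r_j}{2}\|y_j-y^*\|_2^2.
$$

Suppose $I_j=1$. Since projections are nonexpansive and $G$ is convex–concave,

$$
\begin{aligned}
\|z_{j+1}-z^*\|_2^2&\le\|z_j-z^*\|_2^2-2\eta_j\big[G(z_j,y_j,x_j)-G(z^*,y_j,x_j)\big]+\eta_j^2\kappa^2,\\
\|y_{j+1}-y^*\|_2^2&\le\|y_j-y^*\|_2^2+2\eta_j\big[G(z_j,y_j,x_j)-G(z_j,y^*,x_j)\big]+\eta_j^2\kappa^2.
\end{aligned}
$$

Multiply both lines by $\gamma r_j/2$. Add Step 3 to the first and subtract it from the second. Because $r_j\eta_j=\alpha_j$, the term $G(z_j,y_j,x_j)$ cancels in both. Using (7) and $r_{j+1}\le r_j$, we obtain

$$
U_{j+1}^\pm\le(1-\alpha_jI_j)U_j^\pm+\alpha_jI_j\Big[(1-2\beta)e_j+\tfrac12(r_jR^2+\eta_j\kappa^2)+\xi_j^\pm\Big],\tag{9}
$$

where $\xi_j^+=\Delta(z^*,y_j,X_j)$ and $\xi_j^-=-\Delta(z_j,y^*,X_j)$. The term $r_jR^2/2$ pays for applying the factor $1-\alpha_j$ to the squared distance. Inequality (9) also holds when $I_j=0$. By (2),

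$$
|\xi_j^\pm|\le V,\qquad I_j\,\mathbb E[\xi_j^\pm\mid\mathcal G_j]\le0.\tag{10}
$$

**2) A barrier and a tail bound.** Lower $\varepsilon$ if necessary so that $\varepsilon\Lambda\le N^k$. This preserves Assumption 1 and (5). Define the deterministic nonincreasing sequence

$$
D_j=V/\beta\quad(j\le j_0),\qquad D_{j+1}=\max\{\sigma,\,(1-\varepsilon\beta\alpha_j/4)D_j\}\quad(j_0\le j<J).
$$

The step sizes with $j_0\le j<J$ sum to at least $\Lambda N^{1-k}/2$, so (5) gives $D_J=\sigma$. Any $T$ consecutive ones sum to at most $2/\varepsilon$, so $D_j\ge(1-\beta/2)D_{j'}$. Hence

$$
(1-2\beta)D_{j'}\le(1-\beta)D_j.\tag{11}
$$

For $j_0\le j<J$, put

$$
w_j^\pm=\alpha_jI_j(\xi_j^\pm-\zeta),\qquad w_j^0=g_j(\varepsilon/2-I_j),\qquad g_j=\beta D_j\alpha_j/2.
$$

Let $h=2\bar\alpha V^2/\zeta$, so that $h\ge\bar\alpha V\ge2g_j$. Each of the three sequences satisfies $w_j\le h$ and $\mathbb E[w_j^2+hw_j\mid\text{past}]\le0$:

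- For $w_j^\pm$, the past is $\mathcal G_j$. By (10), the square is at most $2\alpha_j^2V^2I_j\le h\zeta\alpha_jI_j$, and the conditional mean is at most $-\zeta\alpha_jI_j$.
- For $w_j^0$, the past is $\mathcal G_{j-1}$. Let $p_j=\mathbb E[I_j\mid\mathcal G_{j-1}]\ge\varepsilon$. The conditional second moment is $g_j^2(p_j-\varepsilon p_j+\varepsilon^2/4)\le g_j^2p_j$, and the conditional mean is at most $-g_jp_j/2$.

Since $e^u\le1+u+u^2$ for $u\le1$, it follows that $\mathbb E[e^{w_j/h}\mid\text{past}]\le1$. By iterated conditioning and Markov's inequality, the sum of $w_j$ over a fixed interval exceeds $\zeta$ with probability at most $e^{-\zeta/h}$.

Condition (4) says exactly that $3dJ^2e^{-\zeta/h}\le\delta$. Thus, with probability at least $1-\delta$, for every pair $i$ and each of its three sequences,

$$
\sum_{j=l}^{m-1}w_j\le\zeta\qquad\text{for all }j_0\le l<m\le J.\tag{12}
$$

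**3) The induction.** On the event (12), we show that $\|Q_m-Q^*\|_\infty\le D_m$ for all $m\le J$. For $m\le j_0$ this follows from (8). Let $m>j_0$, and assume the claim for all smaller indices.

Fix a pair and a sign, and put $H_j=U_j^\pm-D_j+2\zeta$. By (6) and (8), $H_{j_0}\le3\zeta-V/(2\beta)\le0$. For $j_0\le j<m$ we have $e_j\le D_{j'}$, so (6), (9) and (11) give

$$
\begin{aligned}
H_{j+1}&\le(1-\alpha_jI_j)H_j+\alpha_jI_j\big(3\zeta-\beta D_j+\xi_j^\pm\big)+\varepsilon\beta\alpha_jD_j/4\\
&\le\max\{H_j,0\}+w_j^\pm+w_j^0.
\end{aligned}
$$

The second line uses $4\zeta\le\beta D_j/2$. Unrolling this recursion and applying (12),

$$
H_m\le\max_{j_0\le l<m}\sum_{j=l}^{m-1}(w_j^\pm+w_j^0)\le2\zeta.
$$

Hence $\pm(Q_m-Q^*)\le U_m^\pm\le D_m$, which completes the induction. Taking $m=J$ gives the error bound.

It remains to check the two rules. Condition (4) implies $h\le\zeta$, so $\bar\alpha\kappa^2R^2\le\zeta^2$. Under (a), $r_j=\zeta/R^2$ and $\eta_j\kappa^2\le\bar\alpha\kappa^2R^2/\zeta\le\zeta$. Under (b), $r_j=\kappa\sqrt\lambda\,n^{-k/2}/R$, and each term on the left of (6) is at most $\kappa R\sqrt{\bar\alpha}\le\zeta$. In both cases $r_j$ is nonincreasing and (6) holds. ∎

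We now recover the bound printed in [1].

**Corollary 1.** *Let Assumption 1 hold, and let $0<\tilde\varepsilon\le V_{\max}$. Put $K=V\sqrt d/(\beta V_{\max})$, and choose $\lambda_t$ and $T$ so that*

$$
\lambda\le\frac1{\beta K^2},\qquad\varepsilon\Lambda\ge\frac{\ln K}{\beta}.\tag{13}
$$

*Use rule (a) with $\sigma=\tilde\varepsilon/\sqrt d$, or rule (b). Then (1), with $L=TV/V_{\max}$ and an implied constant depending only on $k$, guarantees*

$$
\mathbb P\big(\|Q_T^N-Q^*\|_2\le\tilde\varepsilon\big)\ge1-\delta.
$$

*This remains true if $\beta(T)$ is replaced by $\beta$ and $1-\varepsilon$ by $1$ in (1).*

*Proof.* The replacements only decrease the right side of (1), so we make them. Let $\ell$ be the first logarithm in (1), and put $u=V_{\max}/\tilde\varepsilon$, $B=256u^2/\beta$ and $\sigma=\tilde\varepsilon/\sqrt d$. Then $V/(\beta\sigma)=Ku$ and $K\ge2$. Each of $2,d,T,1/\delta,1/\beta,Ku$ is at most $e^\ell$.

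By (13), the coefficient of the logarithm in (4) is at most $B$. Also,
$$
\ln N^2\le4\ln N^k\le N^k/(2B)+4\ln(8B).
$$
So (4) holds once $N^k\ge2B[\ln(3dT^2/\delta)+4\ln(8B)]$. This threshold is at most an absolute constant times $u^2\ell/\beta$, so the first term of (1) suffices. The same term gives $N\ge8\ell/\beta\ge(8/\beta)\ln(Ku)$.

For a large enough implied constant, (1) also gives $N^{1-k}\ge16\max\{1,\beta^{-1}\ln u\}$. Since $\varepsilon\Lambda\ge\beta^{-1}\ln K\ge1$,
$$
\varepsilon\Lambda N^{1-k}\ge\frac{16}\beta\max\{\ln K,\ln u\}\ge\frac8\beta\ln(Ku).
$$
Thus (5) holds. Apply Theorem 1 and $\|\cdot\|_2\le\sqrt d\,\|\cdot\|_\infty$. ∎

Condition (13) involves neither $\tilde\varepsilon$ nor $\delta$. It charges the costs of dimension and exploration, and a factor $1/\beta$, to the inner loop, whereas Theorem 1 displays them explicitly. We do not claim that (13) is sharp.

The conclusion in [1] places an expectation inside a probability statement, and we have read it as a high-probability bound. By (8), the expected Euclidean error is also at most $\tilde\varepsilon+\delta\sqrt d\,V/(2\beta)$. Under rule (b), taking $\delta=N^{-2}$ in Theorem 1 and applying the Borel–Cantelli lemma gives $Q_T^N\to Q^*$ almost surely.

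## IV. Examples

Let $0\le c\le C_{\max}$ and $\mathcal Z=[0,V_{\max}]$.

Conditional value-at-risk at level $\tau$ corresponds to $G=z+(x-z)_+/(1-\tau)$, with $\mathcal Y$ a single point [16]. We may take $L_\Phi=\kappa=1/(1-\tau)$. The subgradient is discontinuous, which Theorem 1 permits.

Absolute semi-deviation with weight $b\in[0,1]$ corresponds to $G=x+b(x-z)_++by(z-x)$, with $\mathcal Y=[0,1]$ [1]. Replacing $x$ by its projection onto $[0,V_{\max}]$ leaves $Q^*$ unchanged and makes the subgradients bounded. We may then take $L_\Phi=1+b$.

In both cases the restriction $\gamma L_\Phi<1$ is inherited from [1].

## V. Counterexamples

In the following examples $\gamma=1/2$, $L_\Phi=1$, and $\rho$ is the expectation. The hypotheses of [1] hold, with $\beta(T)>0$ for a sufficiently large fixed $T$. The step sizes are those of [1]. The first two examples have one state, one action and $c=1$, so they are deterministic and $Q^*=2$.

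*Example 1: the rate (1) fails even with instance-dependent constants.* Take $G=x+z^4/4$, $\mathcal Z=[0,1]$, $\mathcal Y=\{0\}$, $\lambda_t=\theta_t=1$, $Q_0=2$ and $z_0=1/2$. Then $z_{j+1}=z_j(1-\eta_jz_j^2)$ is positive and decreasing. Since $(1-u)^{-2}\le1+4u$ on $[0,1/4]$,

$$
z_J^{-2}\le4+4\sum_{j<J}\eta_j\le4+\frac{4TN^{1-k}}{1-k}.
$$

By induction $Q_j\ge2$, so every target with $j<J$ satisfies $\hat q_j\ge2+z_J^4/8$. Since $\alpha_0=1$, the output is a convex combination of these targets. Its error is therefore at least a positive constant times $N^{-2(1-k)}$.

For $k=0.9$, accuracy $\tilde\varepsilon$ requires $N$ of order at least $\tilde\varepsilon^{-5}$. Bound (1) promises $\tilde\varepsilon^{-20/9}$, up to logarithms. The same argument applies if one keeps a separate Q-table for each $t$ and identifies table $T$ with table $0$.

*Example 2: for every $k\in(1/2,1)$, the iterates can fail to converge.* Take $G=x+\langle z,y\rangle$ on $\mathcal Z=\mathcal Y=[-1,1]^2$, with any fixed $\lambda_t=\lambda\le1$ and $\theta_t=\theta$. While the projections are inactive, Step 2 multiplies $z_j+\mathrm iy_j\in\mathbb C^2$ by $1+\mathrm i\eta_j$.

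Start from a small positive multiple of $(2,\mathrm i)$. Since $\sum\eta_j^2<\infty$, the projections stay inactive, and

$$
z_j+\mathrm iy_j=m_je^{\mathrm i\phi_j}(2,\mathrm i),\qquad m_j\uparrow m\in(0,1/2],\qquad\phi_j=\sum_{l<j}\arctan\eta_l\to\infty.
$$

Both $\|z_j\|_2$ and $\|y_j\|_2$ lie in $[m_j,2m_j]$. Hence the gradient conditions that [1, Assumption 1(iii)] imposes along the iterates hold. Also, $\langle z_j,y_j\rangle=\frac32m_j^2\sin2\phi_j$.

Suppose $Q_T^N\to2$. The increments of $Q_j$ tend to zero by (8), so $Q_j\to2$. Then

$$
Q_{j+1}-Q_j=\Big(\frac{3\lambda m^2}{4\theta}\sin2\phi_j+o(1)\Big)(\phi_{j+1}-\phi_j).
$$

Sum over the indices with $\phi_j\in[\pi l,\pi l+\pi/2]$ and let $l\to\infty$. The left side tends to zero. The right side is a Riemann sum tending to $3\lambda m^2/(4\theta)>0$, a contradiction. Some restriction on the saddle step sizes, such as (6), is therefore necessary.

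*Example 3: exploration must enter the bound.* Take one state, two actions with costs $0$ and $1$, and $G=x$. Then $Q^*=(0,1)$. Start from $Q_0=(0,2)$, and choose the non-greedy action with probability $\varepsilon\le1/2$.

With probability at least $1-\varepsilon NT$, the second action is never tried and the error remains $1$. Accuracy $\tilde\varepsilon<1$ thus requires $\varepsilon NT\ge1-\delta$. For fixed $T$, however, the expression in (1) stays bounded as $\varepsilon\to0$. A condition linking $T$ to $\varepsilon$, as in (13), is needed unless the implied constant depends on $\varepsilon$.

## VI. Conclusion

The rate stated in [1] fails for arbitrary step-size constants, but it holds for Algorithm 1 under the explicit choices of Corollary 1. The cancellation in (9) reduces the coupled iteration to two scalar inequalities for each state–action pair. One tail bound and one induction then give the rate. The proof uses $\gamma L_\Phi<1$, and we have not removed this restriction.
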